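# A PTAS for Entropy-Constrained Euclidean $k$-Median in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean $k$-median, $n$ points of $\mathbb R^d$ are divided into $k$ clusters so as to minimize the sum of distances to the cluster centers. The problem is APX-hard when $d$ is part of the input. Under the Unique Games Conjecture, Bhattacharya, Goyal and Jaiswal showed that a few extra centers do not remove this hardness.

We show that the hardness disappears when clusters are counted by entropy. Replace the requirement of at most $k$ clusters by the requirement that the cluster sizes have Shannon entropy at most $\ln k$. This is the design problem for variable-rate vector quantizers with unsquared Euclidean distortion. We give a deterministic polynomial-time approximation scheme for it. Both $d$ and $k$ are part of the input, and the entropy bound is met exactly.

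Assuming $\mathsf P\ne\mathsf{NP}$, we also show that there is no fully polynomial scheme. Under the same assumption, there is no scheme for general metrics, or for Rényi entropy of any order in $(0,1)$, even if $k$ may be exceeded by a factor $1+\varepsilon$.

## 1 Introduction

A *clustering* $S$ of a multiset $\mathcal X$ of $n$ points is a partition of $\mathcal X$ into clusters, together with a center for each cluster. We write $S(x)$ for the cluster of $x$, and $d_S(x)$ for the distance from $x$ to its center.

**Definition 1.1 (Entropy-constrained $k$-median).** Given $\mathcal X\subset\mathbb Q^d$ and a rational $k\ge1$, find a clustering $S$ with centers in $\mathbb R^d$ that minimizes $\Phi(S)=\sum_x d_S(x)$ subject to
$$H(S):=\sum_{A\in S}\frac{|A|}{n}\ln\frac{n}{|A|}\ \le\ \ln k .$$

The quantity $e^{H(S)}$ is the *effective number* of clusters. It is at most the actual number, with equality when all clusters have the same size.

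Both ways of counting are standard in data compression [GN98]. If each point is replaced by the name of its cluster, then ordinary $k$-median allows $\log_2k$ bits for every point. Definition 1.1 allows $\log_2k$ bits per point on average, after entropy coding. The second problem is known as entropy-constrained vector quantization [CLG89].

With the ordinary count, no polynomial-time approximation scheme (PTAS) is expected. Bhattacharya, Goyal and Jaiswal [BGJ20] ruled one out under the Unique Games Conjecture (UGC). They then asked whether a small violation of the budget would restore it.

**Definition 1.2.** Fix a way of counting clusters. An *$(\alpha,\beta)$-approximation algorithm* returns a clustering whose count is at most $\beta k$ and whose cost is at most $\alpha$ times the least cost of a clustering with count at most $k$.

Their answer was negative. Under UGC, for every $\beta<1.015$ there is an $\varepsilon>0$ for which no efficient $(1+\varepsilon,\beta)$-approximation exists. This leads to the following question.

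> *Is near-optimal Euclidean clustering hard in high dimension because of the geometry, or because of how the clusters are counted?*

We show that the way of counting is decisive. For the effective number of clusters, not even a small violation is needed.

**Theorem 1 (Main Theorem).** *For every $\varepsilon>0$ there is a deterministic algorithm for entropy-constrained Euclidean $k$-median that returns a clustering with $H(S)\le\ln k$ and cost at most $1+\varepsilon$ times the optimum. Its running time is $n^{2^{\mathrm{poly}(1/\varepsilon)}}$ times a fixed polynomial in the input length.*

In particular, the output costs at most $1+\varepsilon$ times the ordinary $k$-median optimum and has at most $\log_2k$ bits of entropy per point. It may have many more than $k$ clusters, so it does not conflict with [BGJ20].

The next two theorems mark the limits of this result. For $0<q<1$, the effective number of clusters of *Rényi order $q$* is $\big(\sum_A(|A|/n)^q\big)^{1/(1-q)}$. It tends to the ordinary count as $q\to0$, and to $e^{H(S)}$ as $q\to1$.

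**Theorem 2.** *Unless $\mathsf P=\mathsf{NP}$, entropy-constrained Euclidean $k$-median has no $(1+\varepsilon)$-approximation running in time polynomial in the input length and $1/\varepsilon$.*

**Theorem 3.** *Unless $\mathsf P=\mathsf{NP}$, for each of the following problems there is an $\varepsilon>0$ for which no polynomial-time $(1+\varepsilon,1+\varepsilon)$-approximation exists:*

1. *entropy-constrained $k$-median in a finite metric space, with centers chosen from that space;*
2. *Euclidean $k$-median with clusters counted in Rényi order $q$, for any fixed $q\in(0,1)$.*

Thus Shannon entropy is the smallest positive Rényi order at which a PTAS exists.

### 1.1 Related Work

For ordinary Euclidean $k$-median, Cohen-Addad, Karthik and Lee [CKL22] proved NP-hardness within a factor $1.015$, under randomized reductions. Byrka et al. [B+26] recently obtained the ratio $1.71955$. The bi-criteria algorithms of Makarychev et al. [MMSW16] reach ratio $1+\varepsilon$ with $O(k\log(1/\varepsilon))$ centers. Read as a bound on entropy, this loses a number of bits that grows as $\varepsilon\to0$. In fixed dimension, local search gives approximation schemes [BV16, CKM16, FRS16].

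Chou, Lookabaugh and Gray [CLG89] gave the standard descent method for entropy-constrained quantization, and gradient methods are also used [B+20]. These methods find local optima of a Lagrangian. On the line, dynamic programming applies [ME08, BBMV26]. Even an exact Lagrangian optimum need not solve the constrained problem, since the optimal cost need not be convex in the entropy [GL00]. We know of no earlier approximation scheme for Definition 1.1 in unbounded dimension, even with an additive loss of $\varepsilon$ in the entropy.

The closest combinatorial problem is minimum-entropy set cover [HK05]. There the greedy algorithm loses $\log_2e$ bits, and it is NP-hard to lose less [CFJ08].

### 1.2 Comparison with [BGJ20] and Technical Contribution

The hard instances of [BGJ20] place all $k$ clusters in a ball of constant radius. With an entropy constraint, such crowding can be exploited. Merging $t$ clusters of similar size inside a ball of radius $r$ costs $O(r)$ per point and saves about $\ln t$ in entropy per point. Hence, at the right scale, a local optimum has only $e^{O(r)}$ such clusters in any ball of radius $r$.

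In a general metric this says little, since bounded-degree expanders have the same growth. In Euclidean space, Gaussian tails decay faster than $e^{O(r)}$ grows. We use this to divide the clusters into groups of constant size while separating few nearby pairs, with no dependence on $d$ (Lemma 5). This is a finite counterpart of a theorem of Guentner and Kaminker [GK04], that groups of Hilbert space compression above $1/2$ have property A. Deriving local moves from such a division follows [BV16, CKM16, FRS16].

This argument loses a little entropy, and two further ideas remove the loss.

- We search near a given clustering, so that the error is proportional to the weight of the clusters that must change (Lemma 7).
- A clustering that exceeds the budget by $g$ can either be repaired cheaply, or turned into a nearly optimal solution by changing $O(1)$ clusters and a further weight $O(g)$ (Lemma 6).

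Together, these let us halve the excess until it vanishes.

## 2 Useful Facts and Inequalities

Write $\mathrm{Ent}(S)=nH(S)=\sum_x\ln(n/|S(x)|)$. As in [CLG89], we separate the code length of a cluster from its actual size.

A *facility* $f$ has a center $c_f$ and a weight $w_f>0$. A *solution* $S$ is a finite collection of facilities with an assignment $x\mapsto S(x)$. A facility may be unused, and distinct facilities may have the same center and weight. A solution induces a clustering, which defines $\Phi(S)$ and $\mathrm{Ent}(S)$. Its *rate* is
$$R(S)=\sum_x\ln\frac{n}{w_{S(x)}}+\sum_f w_f-n .$$
If $f$ serves $u_f$ points, then
$$R(S)-\mathrm{Ent}(S)=\sum_f\Big(u_f\ln\frac{u_f}{w_f}-u_f+w_f\Big).\tag{1}$$

**Fact 1.** *For $u\ge0$ and $w>0$, we have $0\le u\ln(u/w)-u+w\le (u-w)^2/w$. The first inequality is strict unless $u=w$.*

Both bounds follow from $\ln y\le y-1$. In particular, $R(S)\ge\mathrm{Ent}(S)$. We regard a clustering as the solution whose weights are its cluster sizes, and then $R=\mathrm{Ent}$.

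**Fact 2 (Relocation).** *Obtain $\mathcal X'$ from $\mathcal X$ by moving some points to their centers in a solution $O$. For every solution $S$, the value of $\Phi(S)-\Phi(O)$ on $\mathcal X$ is at most its value on $\mathcal X'$.*

This is the triangle inequality. Rates and entropies are unaffected. If $\Phi(O)\le U$, relocating at most $1/\alpha$ points ensures that $d_O(x)\le\alpha U$ for all $x$.

Polynomial-size sets of candidate centers are well known [IKI94, BHI02]. We include a short proof.

**Lemma 4.** *Let $\Gamma(\mathcal X)$ be the set of averages of $t=\lceil1/\varepsilon\rceil$ points of $\mathcal X$, with repetition. It contains a $(1+\varepsilon)$-approximate $1$-median of every nonempty $A\subseteq\mathcal X$.*

*Proof.* Let $c$ be an optimal median of $A$, and put $r_x=\|x-c\|$. If $c\in A$, we are done. Otherwise $\sum_{x\in A}(x-c)/r_x=0$.

Let $\hat c$ be the average of $t$ independent points of $A$, drawn with probabilities proportional to $1/r_x$. Then $\mathbb E\hat c=c$ and $\mathbb E\|\hat c-c\|^2=\sum r_x\big/\big(t\sum 1/r_x\big)$. Summing $\|x-\hat c\|\le (r_x^2+\|x-\hat c\|^2)/(2r_x)$ over $A$ gives expected cost at most $(1+\frac1{2t})\sum r_x$. ∎

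**Lemma 5 (Partition lemma).** *Let $L\ge2$ be an integer, and put $K(L)=\lceil e^{2400L^4}\rceil$. Let $\psi$ map a finite set $Z$ into a Euclidean space. Suppose that for all $u\in Z$ and $r\ge L$, at most $e^{12r}$ elements $v$ satisfy $\|\psi(u)-\psi(v)\|\le r$. Then $Z$ has a random partition into parts of size at most $K(L)$ that separates each pair at distance at most $3L$ with probability at most $4/L$.*

*Proof.* Put $\sigma=L^2$ and $\rho=200\sigma^2$. Let $p_u$ be the law of the point of $\psi(Z)$ nearest to $\psi(u)+\sigma\xi$, where $\xi$ is a standard Gaussian vector.

For $y\ne\psi(u)$ to be chosen, the component of $\sigma\xi$ in the direction of $y-\psi(u)$ must be at least $\|y-\psi(u)\|/2$. Thus $p_u(y)\le\exp(-\|y-\psi(u)\|^2/8\sigma^2)$. The mass of $p_u$ farther than $\rho$ from $\psi(u)$ is therefore at most
$$\sum_{j\ge\rho}e^{12(j+1)-j^2/8\sigma^2}\le\sum_{j\ge\rho}e^{-j}\le2e^{-\rho}.$$

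The total variation distance between $p_u$ and $p_v$ is at most that between the two Gaussians, which is at most $\|\psi(u)-\psi(v)\|/(2\sigma)$.

Now use correlated sampling [KT02]. Draw independent uniform pairs $(y,s)\in\psi(Z)\times[0,1]$, and label $u$ by the first $y$ with $s\le p_u(y)$. The label of $u$ has law $p_u$. Two labels differ with probability at most twice the total variation distance between their laws.

Make each element farther than $\rho$ from its label a singleton, and group the others by label. Each part has at most $e^{12\rho}\le K(L)$ elements. A pair at distance at most $3L$ is separated with probability at most $3/L+4e^{-\rho}\le4/L$. ∎

## 3 Approximability of Entropy-Constrained $k$-Median

Let $\Gamma\supseteq\mathcal X$ be a finite set of candidate centers.

**Definition 3.1.** A solution is *$(b,M)$-near* a clustering $S$ if its facilities are obtained from those of $S$ by deletions and additions such that:

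- each added facility has its center in $\Gamma$ and an integer weight at most $n$;
- apart from at most $b$ of them, the deleted and added facilities have total weight at most $M$.

The assignment of points is unrestricted.

**Lemma 6 (Proximity).** *For $0<\varepsilon\le1/5$ there is an integer $b=\mathrm{poly}(1/\varepsilon)$ with the following property. Let $U,g>0$, and let $S,O$ be clusterings with centers in $\Gamma$ such that:*

- *$\Phi(S)\le2U$, and every center of $S$ is a $(1+\varepsilon)$-approximate $1$-median of its cluster;*
- *$\Phi(O)\le U$, $\mathrm{Ent}(O)\le\mathrm{Ent}(S)$, and $d_O(x)\le\varepsilon U/4$ for all $x$.*

*Then some solution $O'$ that is $(b,\lfloor bg\rfloor)$-near $S$ satisfies one of the following:*

*(i) $\Phi(O')\le\Phi(S)+\varepsilon U$ and $R(O')\le\mathrm{Ent}(S)-2g$;*

*(ii) $\Phi(O')\le\Phi(O)+3\varepsilon U$ and $R(O')\le\mathrm{Ent}(O)+g/4$.*

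**Lemma 7 (Refinement).** *Fix $\varepsilon>0$ and $b\ge1$. Given a clustering $S_0$ with centers in $\Gamma$, a number $U>0$ and an integer $M\ge0$, one can compute a list of clusterings with the following property. For every solution $O$ that is $(b,M)$-near $S_0$ and has $\Phi(O)\le U$, the list contains an $S$ with*
$$\Phi(S)\le\Phi(O)+\varepsilon U,\qquad \mathrm{Ent}(S)\le R(O)+\varepsilon M .$$
*The computation is deterministic and takes $(n|\Gamma|(M+2))^{b\cdot2^{\mathrm{poly}(1/\varepsilon)}}$ steps, each of polynomial cost.*

We prove these lemmas in Sections 4 and 5. First we derive the main theorem from them.

*Proof of Theorem 1.* Assume $\varepsilon\le1/5$ and put $T=n\ln k$. A clustering is feasible if $\mathrm{Ent}\le T$. If grouping identical points is feasible, output that clustering. Otherwise the optimum $\mathrm{OPT}$ is positive.

By Lemma 4, there is a feasible $O$ with centers in $\Gamma(\mathcal X)$ and cost at most $(1+\varepsilon)\mathrm{OPT}$. We make three guesses by enumeration.

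1. Guess $U\in[\Phi(O),2\Phi(O)]$. This is possible because $\Phi(O)$ is within a factor $n$ of some distance between a point and a candidate.
2. Guess the at most $4/\varepsilon$ points with $d_O(x)>\varepsilon U/4$, together with their centers, and relocate them. Work from now on with the resulting set $\mathcal X'$ and with $\Gamma=\Gamma(\mathcal X)\cup\Gamma(\mathcal X')$.
3. Guess a multiple $B$ of $\varepsilon U$ such that $\Phi(O)\le B\le\Phi(O)+\varepsilon U$ on $\mathcal X'$.

Let $b$ be as in Lemma 6. Start with the clustering $S$ into singletons, which has cost zero, and repeat the following round.

> (1) Give each cluster of $S$ its best center in $\Gamma$.
>
> (2) For $M=0,1,\dots,\lceil bn\ln n\rceil$, apply Lemma 7 to $S$, with cost bound $3U$ and accuracy $\min\{\varepsilon/3,1/(4b)\}$.
>
> (3) Among $S$ and the listed clusterings of cost at most $B+4\varepsilon U$, take one of least entropy as the new $S$.

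Throughout, $\Phi(S)\le B+4\varepsilon U\le2U$. Suppose that $g=\mathrm{Ent}(S)-T$ is positive, and note that $g\le n\ln n$. Apply Lemma 6, and consider the list for $M=\lfloor bg\rfloor$.

- In case (i), it contains a clustering of cost at most $B+6\varepsilon U$ with $\mathrm{Ent}\le T-g+g/4$. That clustering is feasible.
- In case (ii), it contains a clustering of cost at most $B+4\varepsilon U$ with $\mathrm{Ent}\le T+g/2$. So step (3) at least halves $g$.

The number $e^g=\prod_x n/(k|S(x)|)$ is rational and has polynomial bit length. A positive $g$ is therefore at least $2^{-\mathrm{poly}}$. After polynomially many rounds we have seen a feasible clustering of cost at most $B+6\varepsilon U\le\Phi(O)+7\varepsilon U$.

By Fact 2, its cost on $\mathcal X$ is at most $(1+14\varepsilon)(1+\varepsilon)\mathrm{OPT}$. Output the feasible clustering of least cost on $\mathcal X$ seen over all guesses, and rescale $\varepsilon$. ∎

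*Arithmetic.* Entropies can be compared exactly by exponentiating, and so can rates for a fixed set of facilities. All other comparisons tolerate polynomial precision, at the expense of the constants multiplying $\varepsilon$.

## 4 Proximity to an Optimal Clustering

In this section we prove Lemma 6. The notation $O_\varepsilon(\cdot)$ hides factors polynomial in $1/\varepsilon$. Put $G=\max\{1,g\}$.

Every solution constructed below has integer weights. It differs from $S$ in $O_\varepsilon(1)$ facilities and in further facilities of total weight $O_\varepsilon(G)$. Such a solution is $(b,\lfloor bg\rfloor)$-near $S$ for a suitable $b=\mathrm{poly}(1/\varepsilon)$. Indeed, if $g<1$, it differs from $S$ in only $O_\varepsilon(1)$ facilities altogether. We assume that none of these solutions satisfies (i), and prove (ii).

For a cluster $A$ of $S$, with center $c_A$ and size $w_A$, define
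$$h_A=\max\{1,g,\sqrt{gw_A}\},\qquad t_A=\frac{\varepsilon U}{8h_A}.$$

### 4.1 Separation of the Clusters

Scan the clusters of $S$ in order of nonincreasing size. Call $A$ *crowded* if $c_A$ is within distance $t_A$ of the center of an earlier uncrowded cluster, which we call its *parent*. Since $t_A$ is nonincreasing in $w_A$, distinct uncrowded clusters satisfy
$$\|c_A-c_{A'}\|>\max\{t_A,t_{A'}\}.\tag{2}$$

**Lemma 8.** *The crowded clusters contain fewer than $2g$ points in total.*

*Proof.* Suppose a crowded $A$ has size $w\ge4g$. Move $u=\lceil2\sqrt{gw}\rceil\le\min\{w,3h_A\}$ of its points to its parent. Lower its weight to $w-u$, deleting it if $u=w$. The cost rises by at most $ut_A\le\varepsilon U$. Since the parent has weight at least $w$, the rate changes by at most
$$(w-u)\ln\frac w{w-u}-u\le-\frac{u^2}{2w}\le-2g.$$
This gives (i). So every crowded cluster has size below $4g$.

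If their total size is at least $2g$, choose some whose total size lies in $[2g,6g]$. Delete them and send their points to their parents. The cost rises by at most $6g\cdot\varepsilon U/(8G)$, and the rate falls by at least $2g$. This again gives (i). ∎

Attach each cluster of $O$ to the uncrowded cluster whose center is nearest to its own. For an uncrowded $A$, let $A^*$ be the union of the clusters attached to it, and put $e_A=|A\triangle A^*|$. From now on, sums over $A$ range over uncrowded clusters.

Suppose $x\in A\cap A'^*$, where $A\ne A'$ are uncrowded. The center of $x$ in $O$ is at least as close to $c_{A'}$ as to $c_A$. Hence $\|c_A-c_{A'}\|\le2(d_S(x)+d_O(x))$. By (2), both $1/h_A$ and $1/h_{A'}$ are at most $16(d_S(x)+d_O(x))/(\varepsilon U)$. Summing over these points, and using Lemma 8 for the points of crowded clusters, gives
$$\sum_A e_A/h_A\le 96/\varepsilon+2.\tag{3}$$

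If $w_A\le G$, then $h_A=G$. Otherwise $h_A^2\le Gw_A$. Thus (3) implies
$$\sum_A\min\{e_A,\ e_A^2/w_A\}=O_\varepsilon(G).\tag{4}$$

### 4.2 The Optimum Splits Little

Let $C_A$ be a largest cluster of $O$ inside $A^*$, or the empty set if $A^*$ is empty.

**Lemma 9.** $\sum_A|A^*\setminus C_A|=O_\varepsilon(G)$.

*Proof.* Call $A$ *calm* if $e_A\le w_A$. By (4), the sum of $w_A+|A^*|$ over non-calm $A$ is $O_\varepsilon(G)$.

For $x\in A^*$, put $\sigma(x)=|A^*|$. Put $\omega(x)=w_A$ if $A$ is calm, and $\omega(x)=|A^*|$ otherwise. Since $\mathrm{Ent}(O)\le\mathrm{Ent}(S)$,
$$\sum_x\ln\frac{\sigma(x)}{|O(x)|}\le\sum_x\ln\frac{\sigma(x)}{\omega(x)}+\sum_x\ln\frac{\omega(x)}{|S(x)|}.\tag{5}$$
The left side is at least $\ln2\cdot\sum_A|A^*\setminus C_A|$. It remains to bound the two sums on the right.

By Fact 1, the first sum is at most $\sum_{A\text{ calm}}(|A^*|-w_A+e_A^2/w_A)$. The calm clusters contain all but $O_\varepsilon(G)$ points, and the sets $A^*$ are disjoint. Together with (4), this bounds the first sum by $O_\varepsilon(G)$.

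For the second sum, add to $S$ a facility $(c_A,|A^*|)$ for each non-calm $A$. Their total weight is $W=O_\varepsilon(G)$. Every $x\in A^*$ can now be moved to a facility with center $c_A$ and weight $\omega(x)$. By the rule for attaching clusters, the cost of $x$ rises by at most $2d_O(x)$. If $S(x)$ is crowded, there is an additional term of at most $\varepsilon U/(8G)$, obtained by comparing with its parent.

These bounds are each at most $\varepsilon U$, and they sum to at most $3U$. So the points can be divided into at most $6/\varepsilon+1$ batches, each of which can be moved at cost at most $\varepsilon U$.

Adding the facilities and moving one batch $Y$ changes the rate by $W-\sum_{x\in Y}\ln(\omega(x)/|S(x)|)$. Since (i) fails, the sum over $Y$ is less than $W+2g$. Adding over the batches bounds the second sum in (5) by $O_\varepsilon(G)$. ∎

### 4.3 Matching the Clusters

Put $f_A=|A\triangle C_A|$ and $p_A=f_A/h_A$. By (3) and Lemma 9, $\sum_Ap_A\le C$ for some $C=\mathrm{poly}(1/\varepsilon)$. Let $\tau=\min\{\varepsilon/6,1/(4C)\}$.

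Call $A$ *matched* if $p_A\le\tau$ and $f_A\le\tau w_A$. Obtain $O'$ from $O$ by serving $C_A$ with the facility $(c_A,w_A)$ of $S$, in place of its own, for every matched $A$.

*Rate.* By Fact 1, each replacement raises the rate by at most $f_A^2/w_A$. This is at most $\tau p_Ag$, as three cases show.

- If $h_A=\sqrt{gw_A}$, then $f_A^2/w_A=p_A^2g$.
- If $h_A=g$, then $f_A^2/w_A\le\tau f_A=\tau p_Ag$.
- If $h_A=1$, then the integer $f_A=p_A<1$ is zero.

Hence $R(O')\le\mathrm{Ent}(O)+g/4$.

*Cost.* Let $c$ be the center of $C_A$ in $O$. Let $\Phi_A$ be the cost of $A$ in $S$, and let $\Phi'_A$ be the cost of $C_A$ in $O$. Since $|A\cap C_A|\ge w_A/2$, we have $\|c_A-c\|\le2(\Phi_A+\Phi'_A)/w_A$. Therefore
$$\sum_{x\in C_A}\big(\|x-c_A\|-\|x-c\|\big)\le\sum_{x\in A}\big(\|x-c_A\|-\|x-c\|\big)+f_A\|c_A-c\|\le\varepsilon\Phi_A+2\tau(\Phi_A+\Phi'_A).$$
The total increase is at most $2\varepsilon U+6\tau U\le3\varepsilon U$.

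*Nearness.* At most $C/\tau$ pairs $(A,C_A)$ have $p_A>\tau$. Any other unmatched $A$ satisfies $\tau w_A<f_A\le\tau h_A$. This gives $w_A<h_A$, which forces $h_A=G$. Hence $w_A+|C_A|\le3p_AG/\tau$, and these bounds sum to $O_\varepsilon(G)$.

The remaining differences between $S$ and $O'$ are the crowded clusters and the clusters of $O$ other than the $C_A$. Lemmas 8 and 9 bound their total weight by $O_\varepsilon(G)$. This proves (ii), and with it Lemma 6. ∎

## 5 Refinement by Local Search

We prove Lemma 7 with errors $4\varepsilon U$ and $2\varepsilon M$, for $\varepsilon\le1/3$. Rescaling $\varepsilon$ then gives the statement. The constants are
$$\theta=\frac1{\lceil20/\varepsilon^2\rceil},\qquad P=\ln\frac1\theta,\qquad \Lambda=\frac{12}{\varepsilon\theta},\qquad L=\Big\lceil\frac{14\Lambda P}{\varepsilon}\Big\rceil,$$
$$K=K(L),\qquad\gamma=e^{-2L},\qquad\delta=e^{-4L}/K .$$

### 5.1 The Algorithm

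**Guessing.** Fix a target $O$. The output list is the union of the lists for all outcomes of the following guesses.

By Fact 2, we may relocate at most $1/\varepsilon$ points and assume that $d_O(x)\le\varepsilon U$ for all $x$.

Next, starting from the facilities of $S_0$, guess and perform these changes toward $O$:

- the at most $b$ exceptional changes;
- all other changes of weight above $\delta M$;
- the addition of every new facility whose points cost more than $\delta U$ in $O$.

There are at most $b+2/\delta$ such changes. Call the resulting collection $\mathcal B$ the *base*. *Lock* the base facilities of weight above $\delta M$. Also guess and lock those whose points cost more than $\delta U$ in $O$.

Now $O$ contains every locked facility. Each of its other facilities has weight at most $\delta M$ and cost at most $\delta U$.

Let $\bar d$ denote distance rounded down to a multiple of $\varepsilon U/n$. For a fixed collection of facilities, dynamic programming over the points finds an assignment of least rate for each rounded cost up to $2U$.

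If $M<1/\delta$, then $\mathcal B$ is exactly the collection of facilities of $O$, since all weights are integers. In that case the dynamic program already proves the lemma. So assume $M\ge1/\delta$.

**Admissible solutions.** An admissible solution consists of some base facilities, including all locked ones, and some *extra* facilities. An extra facility has its center in $\Gamma$, and its weight is a multiple of $1/n$ that is at most $\gamma M$. In particular, $O$ is admissible.

Let $\Delta(S)$ be the total weight of the extra facilities of $S$ and of the base facilities missing from $S$. We charge a fee for this deviation:
$$D(S)=\sum_x\bar d_S(x)+\varphi\,\Delta(S),\qquad\text{where }\varphi=\varepsilon U/M.$$
Then $\Phi(S)\le D(S)+\varepsilon U$ and $D(O)\le\Phi(O)+\varepsilon U$. Every value of $D$ is a multiple of $\varepsilon U/(nM)$.

**The search.** A *neighbor* of $S$ is an admissible solution obtained by deleting at most $K$ facilities, adding at most $K$, and reassigning the points arbitrarily. Put $\eta=\theta/n$. Keep a table with one slot for each possible value of $D$ in $[0,2U]$.

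> (1) Store the solution consisting of $\mathcal B$ and, at each point, an extra facility of weight $1/n$ that serves it.
>
> (2) Look for a neighbor $S'$ of a stored solution such that the slot $D(S')$ is empty or holds a solution of rate above $R(S')+\eta$. Store $S'$ in that slot, and repeat while such a neighbor exists.
>
> (3) Output the clusterings induced by the stored solutions.

Step (2) is implemented by enumerating the changes of facilities and running the dynamic program. Stored solutions have $\Delta\le2M/\varepsilon$. So they have polynomially many facilities, and their rates are nonnegative and polynomially bounded. Each slot therefore changes polynomially often, which gives the claimed running time.

### 5.2 Local Optimality

Put $B=D(O)+\varepsilon U$ and $T=R(O)+\varepsilon M$, and note that $B+\varepsilon U\le2U$. It suffices to find a stored solution with $D\le B+\varepsilon U$ and $\mathrm{Ent}\le T+\varepsilon M$. Suppose there is none.

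The slot filled in step (1) has $D=\varepsilon U/M<B$. Hence
$$\lambda=\max\Big\{\frac{B-D(S)}{R(S)-T}\ :\ S\text{ stored},\ D(S)<B\Big\}$$
is well defined and positive. Let $S$ attain the maximum. For the analysis, divide all distances by $\lambda$, and with them $U$, $\varphi$, $D$ and $B$. Thus we may assume $\lambda=1$.

Write $J=D+R$ and $V=U+M$. Then
$$J(S)=B+T=J(O)+\varepsilon V,\qquad D(S)\le B-\varepsilon M,\qquad R(S)-\mathrm{Ent}(S)\le B\le2U.\tag{6}$$

Every stored solution with $D\le B+\varepsilon U$ has $J\ge J(S)$. For $D<B$ this is the choice of $\lambda$, and for $D\ge B$ it follows from $R>T$.

Call a move from $S$ to a neighbor *small* if it raises $D$ by at most $\varepsilon V$. By (6), such a neighbor has $D\le B+\varepsilon U$. The stopping rule therefore gives:
$$\text{No small move lowers }J\text{ by more than }\eta.\tag{7}$$
We will contradict (7).

Call a facility *common* if it is a base facility present in both $S$ and $O$. Let $\mathcal S$ and $\mathcal O$ be the other facilities of $S$ and of $O$, regarded as disjoint collections. Their total weight $\Omega$ is at most $\Delta(S)+\Delta(O)\le3M/\varepsilon$. Hence
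$$(1+\varphi)\Omega\le3V/\varepsilon,\qquad \varepsilon V\le(1+\varphi)M\le V.\tag{8}$$

Up to a constant, $J$ is a sum of terms for points and terms for facilities. A point $x$ served by $f$ pays $\bar d(x,c_f)+\ln(n/w_f)$. An extra facility pays $(1+\varphi)w_f$, and a base facility pays $(1-\varphi)w_f$.

Let $g_x$ be the payment of $x$ in $S$ minus its payment in $O$. If $O(x)$ is common, then moving $x$ there is a small move, so $g_x\le\eta$.

Call $x$ *linked* if $O(x)\in\mathcal O$ and $g_x\ge-P$. Call $x$ *bad* if $d_S(x)>L$, or $d_O(x)>L$, or $S(x)$ serves more than $e^Lw_{S(x)}$ points.

**Lemma 10.** *There are at most $7V/L$ bad points. Moreover, $\sum_{x\text{ linked}}\max\{1,g_x\}\le\Lambda V$.*

*Proof.* Since $\Phi(S)+\Phi(O)\le4U$, the two distance conditions account for at most $4U/L$ points. A facility serving $u>e^Lw$ points contributes at least $(L-1)u$ to (1). By (6), such facilities serve at most $2U/(L-1)\le3U/L$ points.

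For $f\in\mathcal O$, add an extra facility $(c_f,3w_f/\theta)$ to $S$, and move to it the linked points with $O(x)=f$. Its weight is at most $\gamma M$, and $D$ rises by at most $\delta U+\varphi\gamma M\le\varepsilon V$. Each moved point saves at least $g_x+P+1\ge\max\{1,g_x\}$. By (7), the total saving is at most $3(1+\varphi)w_f/\theta+\eta\le4(1+\varphi)w_f/\theta$. Sum over $f$ and use (8). ∎

### 5.3 Decomposition into Regions

Place each $f\in\mathcal S\cup\mathcal O$ at the point $\psi(f)=(c_f,\ln w_f)\in\mathbb R^{d+1}$.

Call $x$ *short* if it is linked and not bad, $S(x)\in\mathcal S$, and $g_x\le L$. The two facilities of a short point have centers within $2L$ of each other, and the logarithms of their weights differ by at most $2L$. So their images under $\psi$ are within $3L$.

Call $f\in\mathcal S\cup\mathcal O$ *retained* if it serves at least $(1+\varphi)w_f/L$ short points in its own solution. A retained facility serves at least one short point, which implies
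$$e^{-L}\le w_f\le e^{2L}\delta M.\tag{9}$$

**Lemma 11 (Growth).** *Let $f$ be retained and $r\ge L$. At most $e^{12r}$ retained facilities $f'$ satisfy $\|\psi(f')-\psi(f)\|\le r$.*

*Proof.* Let $N$ be their number, and let $Y$ be the set of short points that they serve. Each $x\in Y$ satisfies $\|x-c_f\|\le2r$ and $w_{S(x)}\le w_fe^{3r}$.

Put $\omega=\lceil w_fe^{6r}\rceil$, which is at most $2w_fe^{6r}$ by (9). Moving any $x\in Y$ to a facility $(c_f,\omega)$ saves at least $3r-2r=r$.

Suppose first that $\omega\le\gamma M/r$. If $|Y|\ge(1+\varphi)\omega$, add this facility and move $\lceil(1+\varphi)\omega\rceil$ points of $Y$ to it. Then $D$ rises by at most $5r(1+\varphi)\omega\le5\gamma V\le\varepsilon V$. Meanwhile $J$ falls by at least $(r-1)(1+\varphi)\omega>\eta$, contradicting (7). Hence $|Y|<(1+\varphi)\omega$.

If instead $\omega>\gamma M/r$, then Lemma 10 and (8) give $|Y|\le\Lambda V\le\Lambda(1+\varphi)M/\varepsilon$. So in both cases
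$$|Y|\le\frac{\Lambda r}{\varepsilon\gamma}(1+\varphi)\,\omega .$$

Each of the $N$ facilities serves at least $(1+\varphi)w_fe^{-r}/L$ points of $Y$, and each point is counted at most twice. Therefore
$$N\le\frac{4\Lambda}{\varepsilon}\cdot L\cdot r\cdot\frac1\gamma\cdot e^{7r}\le e^{12r}.$$
Here we used $4\Lambda/\varepsilon\le L\le r\le e^r$ and $1/\gamma\le e^{2r}$. ∎

Apply Lemma 5 to the retained facilities, and make every other member of $\mathcal S\cup\mathcal O$ a singleton. Call the parts *regions*. By (9) and the choice of $\delta$, every region has total weight at most $\gamma M$.

Call $x$ *cut* if it is bad, or if it is linked, $S(x)\in\mathcal S$, and $S(x),O(x)$ lie in different regions. Every cut point belongs to one of four classes:

- bad points, of which there are at most $7V/L$;
- linked points with $g_x>L$, of which there are at most $\Lambda V/L$;
- short points with a facility that is not retained, of which there are at most $(1+\varphi)\Omega/L\le\Lambda V/L$;
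- short points whose facilities are separated by Lemma 5, of which there are at most $4\Lambda V/L$ in expectation.

Fix a partition with at most $7\Lambda V/L\le\varepsilon V/(2P)$ cut points.

### 5.4 Summing the Moves

For each region $Q$, define the following move from $S$.

> (1) Add the facilities of $Q\cap\mathcal O$, and send every linked $x$ with $O(x)\in Q$ to $O(x)$.
>
> (2) Send $x$ to $O(x)$ if $S(x)\in Q$, $O(x)$ is common, $g_x\ge-P$, and $x$ is not bad.
>
> (3) Delete each $f\in Q\cap\mathcal S$. If it still has points, serve them by an extra facility with center $c_f$ and weight $\theta w_f$, rounded up to a multiple of $1/n$.

A point affected by step (3) keeps its distance and pays at most $P$ more.

The move is small. Step (1) adds at most $K\delta U$ to the rounded cost. Step (2) moves at most $e^L\gamma M$ points, each at cost at most $L$. The fee rises by at most $2\varphi\gamma M$. These three terms sum to at most $\varepsilon V$.

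Now add up the changes in $J$ over all regions. We claim that a point $x$ contributes at most $-g_x+\eta$, with an additional $P$ if it is cut.

- **Case 1: $g_x<-P$.** The point is affected only by step (3), and at most once. It contributes at most $P<-g_x$.
- **Case 2: $x$ is linked.** It contributes $-g_x$ in the region of $O(x)$. It contributes at most $P$ more if $S(x)$ lies in another region, and then it is cut.
- **Case 3: $g_x\ge-P$ and $O(x)$ is common.** If step (2) applies to $x$ in some region, it contributes $-g_x$. Otherwise, either $S(x)$ is common and $x$ contributes $0$, or $x$ is bad and contributes at most $P$. The claim follows from $g_x\le\eta$.

The facility terms add up to the payments of $\mathcal O$, minus those of $\mathcal S$, plus those of the facilities created in step (3). There are at most $n$ of the latter, so they pay at most $(1+\varphi)(\theta\Omega+1)$.

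Every facility has weight at least $1/n$, so there are at most $n\Omega$ regions. By (7),
$$-n\Omega\eta\ \le\ J(O)-J(S)+(1+\varphi)(\theta\Omega+1)+n\eta+\varepsilon V/2 .$$
We have $n\eta=\theta$ and $1+\varphi\le V/M\le\theta V$. Using (6) and (8), we obtain
$$\varepsilon V=J(S)-J(O)\le\frac{8\theta V}{\varepsilon}+\frac{\varepsilon V}2\le0.9\,\varepsilon V.$$
This contradiction proves Lemma 7, and completes the proof of Theorem 1. ∎

## 6 Bi-criteria Hardness of Approximation

Theorems 2 and 3 use a single reduction from three-dimensional matching.

**Theorem 12 (Petrank [Pet94]).** *There is a $\zeta>0$ for which the following problem is NP-hard. The input is a family of triples on $N$ elements, with each element in at most three triples. One must distinguish the case in which some disjoint triples cover all elements from the case in which any disjoint triples leave at least $\zeta N$ elements uncovered.*

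We may assume that $3$ divides $N$ and that every element lies in a triple. The number $N'$ of triples is at most $N$.

*Construction.* Each element and each triple receives a *site*. An element's site holds one point, and a triple's site holds $m$ coincident points. Thus $n\le(m+1)N$. In each placement below, an element is at the same distance $a$ from all the triples that contain it. Consider
$$\Psi(S)=\Phi(S)+\sum_{A\in S}F(|A|),$$
where $F(u)=u\ln(n/u)$ for Shannon entropy, and $F(u)=10u^q$ for Rényi order $q$.

Call a clustering *canonical* if each cluster is centered at one triple and consists of its $m$ points together with some of its three elements. We will show that every minimizer of $\Psi$ is canonical. First we derive the gap from this.

### 6.1 Completeness and Soundness

Put $\Psi_0=aN+\frac N3F(m+3)+(N'-\frac N3)F(m)$. An exact cover gives a canonical clustering with $\Psi=\Psi_0$.

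For soundness, note that $F$ is strictly concave. At $m+1$ and $m+2$, it exceeds its linear interpolation between $m$ and $m+3$ by at least some $\kappa>0$. In the Shannon case we may take $\kappa=1/(m+3)$.

In a canonical clustering, the triples that receive all three of their elements are disjoint. On a "No" instance, at least $\zeta N/2$ triples therefore receive one or two elements. Hence $\min\Psi\ge\Psi_0+\kappa\zeta N/2$.

The cluster sizes arising from an exact cover are known in advance. Let $k$ be their effective number, rounded up by a factor of at most $1+\varepsilon$. On a "Yes" instance, a $(1+\varepsilon,1+\varepsilon)$-approximation with $\varepsilon\le1$ returns a clustering with $\Psi\le\Psi_0+\varepsilon(aN+30n)$. It thus distinguishes the two cases whenever
$$\varepsilon\le\frac{\kappa\zeta}{4\,(a+30(m+1))}.\tag{10}$$

### 6.2 Shannon Entropy

**Lemma 13.** *Suppose the sites lie in a metric space, and every element is at distance at least $a+1$ from each triple not containing it. Suppose also that $m>e^a$, and that every site $x$ satisfies*
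$$\sum_{\text{sites }y\ne x}e^{-\mathrm{dist}(x,y)/4}\le1/10.\tag{11}$$
*Then every minimizer of $\Phi+\mathrm{Ent}$ is canonical.*

*Proof.* By Fact 1, a minimizer $S$ also minimizes $\Phi+R$ over all solutions. So each point $x$ uses a cluster $A$ that minimizes $\mathrm{dist}(x,c_A)-\ln|A|$. Coincident points lie in the same cluster. Otherwise, reassigning one of them would preserve $\Phi+R$ while making $\mathrm{Ent}<R$.

Let a site $x$ of multiplicity $\mu$ lie in $A$. Moving its points to a new facility $(x,\mu)$ cannot help, so
$$\mathrm{dist}(x,c_A)\le\ln(e|A|/\mu).\tag{12}$$
Any two sites in $A$ are thus within $2\ln(e|A|)$ of each other. By (11), $A$ has at most $1+\sqrt{|A|}/6$ sites. In particular, a cluster without a triple is a singleton.

If $A$ contains $t\ge1$ triples, then it has at most $|A|/6$ elements, so $|A|\le1.2\,tm$. Applying (11) and (12) to these triples gives $t-1\le\sqrt{1.2\,et}/10$, and hence $t=1$. The triple holds a strict majority of the points of $A$, so it is the center.

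For an element $x$, the quantity $\mathrm{dist}(x,c_A)-\ln|A|$ is at most $a-\ln m<0$ at a triple containing it. It is $0$ at a singleton, and at least $a+1-\ln(1.2m)$ at any other triple. So $x$ joins a triple that contains it. ∎

We use the following $0/1$ vectors. Give each triple its own unit coordinate vector. Give each element the sum of the vectors of its triples, padded with private coordinates so that it has exactly four ones. An element is then at distance $\sqrt3$ from its own triples and $\sqrt5$ from all other triples. Any two sites are at least $\sqrt2$ apart.

*Proof of Theorem 2.* Multiply these vectors by a sufficiently large integer of order $\log N$. Lemma 13 then applies with $a=O(\log N)$ and $m=\mathrm{poly}(N)$. Condition (10) holds with $\varepsilon=1/\mathrm{poly}(N)$. ∎

*Proof of Theorem 3(1).* Take the incidence graph of elements and triples, with edges of length $a=20$. Use its shortest-path metric, truncated at $20N$. The graph has maximum degree three, so the sum in (11) is at most $\sum_{j\ge1}3^je^{-5j}+2Ne^{-5N}<1/10$. Lemma 13 applies with a constant $m$, and (10) holds with a constant $\varepsilon$. ∎

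### 6.3 Rényi Entropy

*Proof of Theorem 3(2).* Use the unscaled vectors, so that $a=\sqrt3$. Choose a constant $m>3$ with $10m^{q-1}\le0.05$. Let $S$ minimize $\Psi$.

By strict concavity of $F$, coincident points lie in the same cluster. Each triple is within $0.05$ of its center, since otherwise splitting it off would lower $\Psi$. So no cluster contains two triples.

Adding an element to the cluster of a triple that contains it raises $\Psi$ by at most $\sqrt3+0.1<2$. In the cluster of any other triple, the element pays at least $\sqrt5-0.05>2$. So no element lies in such a cluster.

It remains to exclude a cluster $Y$ made only of elements. For an element $x$, the inner products $\langle x,y\rangle$ with all elements $y$ are nonnegative and sum to at most $10$. So the centroid $\mu$ of $Y$ has $\|\mu\|^2\le10/|Y|$, and $\|x-\mu\|^2\le4+\|\mu\|^2$ for each $x\in Y$. For any center $c$,
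$$|Y|(4-\|\mu\|^2)=\sum_{x\in Y}\langle x-c,x-\mu\rangle\le\sqrt{4+\|\mu\|^2}\,\sum_{x\in Y}\|x-c\|.$$
Since $(4-s)/\sqrt{4+s}\ge2-s$ for $s\in[0,4]$, the cost of $Y$ is at least $2|Y|-10$. Thus $Y$ contributes at least $2|Y|$ to $\Psi$, and sending its elements to their triples lowers $\Psi$.

Each cluster therefore consists of one triple and some of its elements. Since $m>3$, the triple is its center. So $S$ is canonical, and (10) holds with a constant $\varepsilon$ that depends only on $q$. ∎

## 7 Conclusion

Euclidean $k$-median has a PTAS in every dimension when its budget is expressed by Shannon entropy. Unless $\mathsf P=\mathsf{NP}$, this fails in general metrics and for every smaller positive Rényi order.

Our proof does not cover squared distances. There the merging argument only bounds the growth by $e^{O(r^2)}$, which the Gaussian tails in Lemma 5 no longer dominate. Some growth condition is necessary for that lemma, since Hilbert space contains sets of bounded geometry without property A [AGŠ12].

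It would also be useful to make the exponent of $n$ independent of $\varepsilon$.

## References

[AGŠ12] G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. *GAFA*, 2012.

[B+20] J. Ballé et al. Nonlinear transform coding. arXiv:2007.03034.

[B+26] J. Byrka et al. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229.

[BBMV26] R. Ben Basat, Y. Ben-Itzhak, M. Mitzenmacher, S. Vargaftik. Entropy-constrained adaptive stochastic quantization. arXiv:2608.18147.

[BGJ20] A. Bhattacharya, D. Goyal, R. Jaiswal. Hardness of approximation of Euclidean $k$-median. arXiv:2011.04221.

[BHI02] M. Bădoiu, S. Har-Peled, P. Indyk. Approximate clustering via core-sets. *STOC*, 2002.

[BV16] S. Bandyapadhyay, K. Varadarajan. On variants of $k$-means clustering. *SoCG*, 2016.

[CFJ08] J. Cardinal, S. Fiorini, G. Joret. Tight results on minimum entropy set cover. *Algorithmica*, 2008.

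[CKL22] V. Cohen-Addad, Karthik C. S., E. Lee. Johnson Coverage Hypothesis: Inapproximability of $k$-means and $k$-median in $\ell_p$-metrics. *SODA*, 2022.

[CKM16] V. Cohen-Addad, P. Klein, C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. *FOCS*, 2016.

[CLG89] P. Chou, T. Lookabaugh, R. Gray. Entropy-constrained vector quantization. *IEEE Trans. Acoust. Speech Signal Process.*, 1989.

[FRS16] Z. Friggstad, M. Rezapour, M. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. *FOCS*, 2016.

[GK04] E. Guentner, J. Kaminker. Exactness and uniform embeddability of discrete groups. *J. London Math. Soc.*, 2004.

[GL00] A. György, T. Linder. Optimal entropy-constrained scalar quantization of a uniform source. *IEEE Trans. Inf. Theory*, 2000.

[GN98] R. Gray, D. Neuhoff. Quantization. *IEEE Trans. Inf. Theory*, 1998.

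[HK05] E. Halperin, R. Karp. The minimum-entropy set cover problem. *Theor. Comput. Sci.*, 2005.

[IKI94] M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.

[KT02] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.

[ME08] D. Muresan, M. Effros. Quantization as histogram segmentation. *IEEE Trans. Inf. Theory*, 2008.

[MMSW16] K. Makarychev, Y. Makarychev, M. Sviridenko, J. Ward. A bi-criteria approximation algorithm for $k$-means. *APPROX*, 2016.

[Pet94] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 1994.
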